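\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\longthmtitle}[1]{\mbox{}\textbf{\textit{(#1).}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Wc}{\mathcal{W}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\Large\bf The Triangle Inequality Yields the Centrality Test for Time-Varying Control Scheduling in Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Nozari, Pasqualetti, and Cort\'es proved that if no node of a network is most central both locally and globally, then over long horizons a moving actuator achieves a larger trace of the controllability Gramian than any fixed one. Their theorem assumes a nonnegative adjacency matrix that is irreducible, aperiodic, and diagonalizable. We give a short proof that involves no spectral decomposition and no limit. It uses the triangle and Cauchy--Schwarz inequalities and the equation that defines eigenvector centrality. The proof covers every irreducible nonnegative matrix and supplies an explicit horizon. The same two inequalities replace the perturbation theory in these authors' result on undirected networks with latent nodes. We also correct one of their conditions for the optimality of a fixed actuator.}

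\section{Introduction}

The effort needed to steer a dynamical network depends on where the input is applied, and is commonly measured through the controllability Gramian~\cite{PZB,SCL}. Allowing the actuated node to change over time enlarges the set of available designs. Algorithms and relaxations for such schedules are studied in~\cite{IK,SOJ,Ols}, and~\cite{survey} is a recent survey. Our concern is the prior question of when moving the actuator helps at all.

For the trace of the Gramian, Nozari, Pasqualetti, and Cort\'es studied this question first in undirected networks~\cite{NPC17} and then in directed ones~\cite{NPC}. Their main theorem~\cite[Thm.~4.3]{NPC} compares two rankings of the nodes, one by the sum of squared outgoing weights and one by left eigenvector centrality. If no node leads both, and the adjacency matrix $A$ is irreducible, aperiodic, and diagonalizable, then every constant schedule is suboptimal over long horizons.

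We know of two earlier routes to this theorem. The proof in~\cite[App.~G]{NPC} expands $(A^k)^TA^k$ in a complex eigenbasis and bounds the cross terms using the strict dominance of the Perron eigenvalue. A shorter deduction, which does not need diagonalizability, is implicit in~\cite[App.~C]{NPC}: quote the convergence of the normalized powers of a primitive matrix to a rank-one matrix~\cite[Sec.~8.5]{HJ} and compare column norms in the limit. All the work then lies in the convergence theorem, whose usual proofs derive a positive power of $A$ from aperiodicity and continue with a contraction estimate or the Jordan form. Both routes thus determine the asymptotics of $A^k$.

In this paper we show that these asymptotics are not needed. A constant schedule is optimal only if one node maximizes the column norm of $A^k$ for every $k$ in the horizon. That node also maximizes the sum of these norms, taken \emph{without squares}. By the triangle inequality, such sums satisfy a linear inequality along the edges of the network, and this keeps them within a fixed distance of a large multiple of the centrality vector. The theorem follows, with an explicit horizon and without aperiodicity or diagonalizability (Theorem~\ref{thm:V}). The only fact taken from Perron--Frobenius theory is the existence of the centrality vector, which is needed to state the result.

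The devices we combine are classical. Building a norm from the orbit of a vector goes back to Rota and Strang~\cite{RS}; see~\cite{MW} for positive systems. Comparing a vector with the least multiple of a positive eigenvector that dominates it is a standard step in Perron--Frobenius theory~\cite[Ch.~8]{HJ}. Propagating an inequality along a path is a standard way to bound eigenvector entries, see, e.g.,~\cite{DM,Zhang}. Our contribution is to apply them to the unsquared sums, which to our knowledge has not been done for this problem.

We also treat the other two theorems of~\cite{NPC}. For undirected networks with latent nodes, a few lines replace the use of the Weyl and Davis--Kahan theorems (Theorem~\ref{thm:latent}). Of the three conditions in~\cite[Thm.~4.4]{NPC} for a constant schedule to be optimal in an undirected network, two hold as stated. The third is false as printed (Example~\ref{ex:counter}), and we prove a corrected version (Theorem~\ref{thm:I}).

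\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis of $\real^n$, and $\|M\|_1=\max_i\sum_j|m_{ji}|$ for the largest absolute column sum of a matrix $M$. The symbol $\argmax$ denotes the set of all maximizers.

\subsection{Graph theory}

A network on the nodes $\Nc=\{1,\dots,n\}$, $n\ge2$, is described by a matrix $A\in\real^{n\times n}$, where a nonzero entry $a_{ji}$ is the weight of an edge from $i$ to $j$. The matrix is \emph{irreducible} if each node can be reached from each other node along a directed path. In this case the \emph{diameter} $D\le n-1$ is the least number of edges that always suffices. The network is \emph{undirected} if $A=A^T$. Self-loops count as cycles.

\subsection{Network centrality}

If $A$ is nonnegative and irreducible, there is a unique pair of a number $\lambda>0$ and an entrywise positive vector $u$ such that~\cite[Thm.~8.4.4]{HJ}
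\begin{equation}\label{eq:u}
 u^TA=\lambda u^T,\qquad \|u\|=1 .
\end{equation}
The entry $u_i$ is the \emph{left eigenvector centrality} of node $i$.

\section{Problem Statement: Moving Versus Fixed Actuators}

We use the model of~\cite{NPC}. Over a horizon $K\ge1$, a \emph{schedule} $\iota_0,\dots,\iota_{K-1}\in\Nc$ specifies where a scalar input $\eta$ enters the dynamics
\[
 x(k+1)=Ax(k)+e_{\iota_k}\eta(k).
\]
Its quality is the trace of the controllability Gramian
\[
 \Wc_K=\sum_{k=0}^{K-1}\big(A^ke_{\iota_{K-1-k}}\big)\big(A^ke_{\iota_{K-1-k}}\big)^T .
\]

\begin{definition}\longthmtitle{Classes $\Ic$ and $\Vc$~\cite{NPC}}
A network is in class $\Ic$ at horizon $K$ if some constant schedule maximizes $\tr(\Wc_K)$ among all schedules. Otherwise it is in class $\Vc$ at horizon $K$.
\end{definition}

The problem is to recognize these classes from the structure of $A$.

\section{Main Results}

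We first restate the problem in terms of column norms and then give the main theorem, followed by its two companions. The three proofs are in Appendix~\ref{sec:proofs} and are independent of each other.

\subsection{$2k$-Communicability as a Squared Norm}

\begin{definition}\longthmtitle{$2k$-communicability~\cite{NPC}}
For $i\in\Nc$ and $k\ge0$, let $R_i(k)=((A^k)^TA^k)_{ii}=\|A^ke_i\|^2$. If $A$ is nonnegative and irreducible, let $R_i(\infty)=u_i^2$.
\end{definition}

As observed in~\cite{NPC}, the terms of $\tr(\Wc_K)=\sum_{k=0}^{K-1}R_{\iota_{K-1-k}}(k)$ can be maximized separately. Hence
\begin{equation}\label{eq:class}
 \text{class $\Ic$ at horizon $K$}\iff
 \text{one node maximizes $i\mapsto\|A^ke_i\|$ for all $0\le k<K$.}
\end{equation}
Our basic tool is the triangle inequality applied to $A^ke_i=\sum_ja_{ji}A^{k-1}e_j$:
\begin{equation}\label{eq:tri}
 \|A^ke_i\|\le\sum_{j}|a_{ji}|\,\|A^{k-1}e_j\|,\qquad k\ge1 .
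\end{equation}

\subsection{Identifying Class $\Vc$ Networks}

The next result is~\cite[Thm.~4.3]{NPC} with two hypotheses removed and the horizon specified.

\begin{theorem}\longthmtitle{Centrality test for class $\Vc$}\label{thm:V}
Let $A$ be nonnegative and irreducible. If
\begin{equation}\label{eq:disjoint}
 \argmax_{i\in\Nc}R_i(1)\cap\argmax_{i\in\Nc}R_i(\infty)=\emptyset,
\end{equation}
then the network is in class $\Vc$ at every horizon $K>\max\{1,H/\delta\}$. Here, with $a$ the smallest positive entry of $A$,
\[
 H=\sum_{\ell=1}^{D}\Big(\frac{\lambda}{a}\Big)^{\ell},\qquad
 \delta=\max_{i\in\Nc}u_i-\max\Big\{u_p : p\in\argmax_{i\in\Nc}R_i(1)\Big\}>0 .
\]
\end{theorem}

The two constants have simple roles. After scaling to $\lambda=1$, consider the sums $\sum_{k<K}\|A^ke_i\|$. The globally most central node leads each locally most central node by at least $K\delta-H$, so $\delta$ is a guaranteed gain per step and $H$ bounds the initial handicap.

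\subsection{Identifying Class $\Ic$ Networks}

Let $A$ be symmetric and nonnegative, with orthonormal eigenvectors $v_1,\dots,v_n$ and eigenvalues $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$, where $v_1\ge0$. Put $w_{ij}=(v_j)_i^2$, and label the nodes so that $w_{11}=\max_iw_{i1}$.

\begin{theorem}\longthmtitle{Spectral tests for class $\Ic$}\label{thm:I}
In this setting, node $1$ maximizes $R_i(k)$ for every $k\ge0$, so that the network is in class $\Ic$ at every horizon, under each of the following conditions:
\begin{enumerate}
\item $(1-w_{11})(\lambda_1-|\lambda_n|)\le w_{11}(\lambda_1-|\lambda_2|)$;
\item $w_{11}+w_{12}=1$;
\item $\lambda_1$ is simple, the numbers $|\lambda_j|$ take at most three values (zero included), and node $1$ maximizes $R_i(1)$.
\end{enumerate}
\end{theorem}

Conditions (i) and (ii) are those of~\cite[Thm.~4.4]{NPC}, with denominators cleared, and for them we only condense the original argument. Condition (iii) is narrower than the original. Simplicity of $\lambda_1$ makes eigenvector centrality unambiguous and is automatic in connected networks. The substantive change is that~\cite{NPC} does not count the value zero, and Example~\ref{ex:counter} shows that it must be counted.

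\subsection{Networks with Latent Nodes}

Suppose that only the \emph{manifest} nodes $1,\dots,n_1$ can be actuated, where $n_1<n$, and call the others \emph{latent}. By~\cite[Thm.~4.5]{NPC}, a strong enough reinforcement of the links among manifest nodes removes any need for latent ones, provided that it contains a cycle. We prove this in the following form.

\begin{theorem}\longthmtitle{Reinforcing the manifest subnetwork}\label{thm:latent}
Let $A=A_0+\alpha E$, where $A_0\in\real^{n\times n}$ and $E$ is nonnegative, vanishes outside its leading $n_1\times n_1$ block, and has a cycle.
\begin{enumerate}
\item For each $K$ and all sufficiently large $\alpha$, every maximizer of $R_i(k)$ is manifest for $1\le k<K$.
\item If $A_0$ and $E$ are symmetric, every maximizer of $R_i(k)$ is manifest for all $k\ge1$ whenever
\[
 \alpha>\frac{2\|A_0\|_1}{\max_j\|Ee_j\|}.
\]
\end{enumerate}
\end{theorem}

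At $k=0$ all nodes tie, so a manifest one can be chosen there too. Part (i) is proved as in~\cite{NPC}. The threshold in (ii) involves no eigenvalue gap of $E$, and repeated eigenvalues need no separate treatment.

\section{Case Study: Two Small Networks}

The first example shows how the unsquared sums detect eigenvector centrality even when the normalized powers of $A$ have no limit.

\begin{example}\longthmtitle{A periodic network}\label{ex:periodic}
Let
\[
 A=\begin{bmatrix}0&4&1\\1&0&0\\5&0&0\end{bmatrix},\qquad
 \lambda=3,\qquad u=\frac{(3,4,1)^T}{\sqrt{26}} .
\]
The vectors of communicabilities are $R(1)=(26,16,1)$ and $R(2)=(81,416,26)$, so~\eqref{eq:disjoint} holds. Since $A^3=9A$, the best node alternates between $1$ and $2$ forever. Nevertheless,
\[
 \|(A/3)e_i\|+\|(A/3)^2e_i\|=\frac{26+3\sqrt{26}}{9}\,u_i\qquad\text{for every }i.
\]
Theorem~\ref{thm:V}, with $H=12$ and $\delta=1/\sqrt{26}$, guarantees class $\Vc$ for $K\ge62$. By~\eqref{eq:class}, the exact range is $K\ge3$.
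\end{example}

The second example explains our change to condition (iii) of Theorem~\ref{thm:I}.

\begin{example}\longthmtitle{The eigenvalue zero must be counted}\label{ex:counter}
Let
\[
 A_\varepsilon=\begin{bmatrix}19&7&0&0\\7&18&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix}+zz^T,
 \qquad z=(\varepsilon,\varepsilon,4,3)^T .
\]
This matrix has rank at most three. At $\varepsilon=0$ its nonzero eigenvalues are
$(37+\sqrt{197})/2>25>(37-\sqrt{197})/2$. The leading eigenvector is supported on nodes $1$ and $2$, and is strictly larger at node $1$ because $19>18$. Moreover,
\[
 R(1)=(410,373,400,225),\qquad R_1(2)=235181<250000=R_3(2).
\]
The leading eigenvalue is simple, so all these strict comparisons persist for small $\varepsilon>0$. The matrix $A_\varepsilon$ is then symmetric and entrywise positive, and has exactly three nonzero eigenvalues. Node $1$ is the unique maximizer of both $R_i(1)$ and $R_i(\infty)$, so the hypotheses of~\cite[Thm.~4.4(iii)]{NPC} hold. Yet by~\eqref{eq:class} the network is in class $\Vc$ for every $K\ge3$.
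\end{example}

\section{Conclusions and Discussion}

For nonnegative networks, the centrality test of~\cite{NPC} rests on strong connectivity alone. The Gramian presents the column norms of $A^k$ squared, but the optimal nodes are unchanged when the squares are removed, and the linear inequality~\eqref{eq:tri} then does the work of the spectral analysis.

We have not optimized the horizon. It can be exponential in the diameter and, as Example~\ref{ex:periodic} shows, far from sharp. For aperiodic diagonalizable matrices, the proof in~\cite{NPC} yields a horizon in terms of the spectral gap and the eigenvector matrix, which can be much smaller. All results here concern the trace of the Gramian, and we make no claim about other controllability measures.

\appendix
\bigskip
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:V}]
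Dividing $A$ by $\lambda$ changes neither $u$, $H$, $\delta$ nor the maximizers in~\eqref{eq:class}, so assume $\lambda=1$. Fix $K\ge2$ and put
\[
 s_i=\sum_{k=0}^{K-1}\|A^ke_i\|,\qquad c=\max_i\frac{s_i}{u_i},\qquad d_i=cu_i-s_i .
\]
The $d_i$ are nonnegative and one of them is zero. Also $c\ge K$, because $\|A^ke_i\|\ge u^TA^ke_i=u_i$.

Summing~\eqref{eq:tri} over $1\le k<K$ gives $s_i-1\le\sum_ja_{ji}s_j$. Since $\sum_ja_{ji}u_j=u_i$, this means
\[
 \sum_ja_{ji}d_j\le d_i+1 .
\]
Thus $d_j\le(d_i+1)/a$ along every edge from $i$ to $j$. Each node is at most $D$ edges away from a node where $d$ vanishes, so $d_j\le a^{-1}+\dots+a^{-D}=H$ for all $j$.

Suppose that the network is in class $\Ic$ at horizon $K$. Let $p$ be the node given by~\eqref{eq:class}, and let $q$ maximize $u_i$. Then $s_q\le s_p$, and $u_q-u_p\ge\delta$ because $p$ maximizes $R_i(1)$. Therefore
\[
 K\delta\le c(u_q-u_p)=(s_q-s_p)+(d_q-d_p)\le H ,
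\]
which is impossible for $K>H/\delta$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:I}]
All nodes tie at $k=0$. Fix $k\ge1$ and $i\ne1$, and put $\mu_j=\lambda_j^{2k}$. The matrix $(w_{ij})$ is doubly stochastic and $R_i(k)=\sum_jw_{ij}\mu_j$, so
\begin{equation}\label{eq:upper}
 R_i(k)\le t\mu_1+(1-t)\mu_2\qquad\text{for every }t\ge w_{i1}.
\end{equation}
We use the factorization $x^m-y^m=(x-y)\sigma_m(x,y)$, where the polynomial $\sigma_m(x,y)=\sum_{\ell=0}^{m-1}x^\ell y^{m-1-\ell}$ is nonnegative and nondecreasing in each of $x,y\ge0$.

Under (i), combine~\eqref{eq:upper} for $t=1-w_{11}$ with $R_1(k)\ge w_{11}\mu_1+(1-w_{11})\mu_n$ to get
\[
 R_1(k)-R_i(k)\ge w_{11}(\mu_1-\mu_2)-(1-w_{11})(\mu_1-\mu_n).
\]
The right side is nonnegative by (i) and $\sigma_{2k}(\lambda_1,|\lambda_2|)\ge\sigma_{2k}(\lambda_1,|\lambda_n|)$.

Under (ii), the right side of~\eqref{eq:upper} for $t=w_{11}$ equals $R_1(k)$.

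Under (iii), group the eigenvalues by their squares $x=\lambda_1^2\ge y\ge z\ge0$, allowing the last two groups to be empty. Let $\beta_x,\beta_y,\beta_z$ be the sums of $w_{1j}-w_{ij}$ over the groups, so that $\beta_x+\beta_y+\beta_z=0$. If $|\lambda_j|=\lambda_1$, the entrywise absolute value of $v_j$ satisfies $|v_j|^TA|v_j|\ge|v_j^TAv_j|=\lambda_1$. As $\lambda_1$ is simple, this forces $|v_j|=v_1$. Hence $\beta_x\ge0$, and
\begin{align*}
 R_1(k)-R_i(k)&=\beta_x(x-z)\sigma_k(x,z)+\beta_y(y-z)\sigma_k(y,z)\\
 &\ge\sigma_k(y,z)\big(R_1(1)-R_i(1)\big)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:latent}]
For (i), fix $k\ge1$. As $\alpha\to\infty$, we have $\alpha^{-k}A^ke_i\to E^ke_i$. This limit is zero for latent $i$. It is nonzero for any $i$ on a cycle of the nonnegative matrix $E$. The claim follows because only finitely many $k$ are involved.

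For (ii), put $m_k=\max_j\|A^ke_j\|$. Then $m_0=1$ and
\[
 m_1\ge\alpha\max_j\|Ee_j\|-\|A_0\|_1>\|A_0\|_1 .
\]
For $k\ge1$, symmetry gives $\|A^ke_j\|^2=(A^{k-1}e_j)^T(A^{k+1}e_j)$. By Cauchy--Schwarz, $m_k^2\le m_{k-1}m_{k+1}$, as in the familiar inequality for walk counts~\cite{DG}. So all $m_k$ are positive and the ratios $m_k/m_{k-1}$ are nondecreasing. For latent $i$ we have $Ae_i=A_0e_i$, and~\eqref{eq:tri} yields
\[
 \|A^ke_i\|\le\|A_0\|_1\,m_{k-1}<m_1m_{k-1}\le m_k .\qedhere
\]
\end{proof}

\end{document}
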